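# Shattering transitions and edge swap mixing times of loopy random graphs with heterogeneous degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum entropy ensembles of sparse $N$-node graphs with prescribed degrees and a weight $\lambda$ per triangle, and the edge swap chains used to sample them. For every bounded degree distribution and $\lambda=cN^\theta$, the nodes of degree $k\ge2$ shatter into cliques at $\theta=3/(k+1)$. We prove that this transition is discontinuous in $c$ exactly when these nodes hold more than a fraction $2k/(k+1-\sqrt{k-1})^2$ of the total degree of the nodes of degree at most $k$. Suppose also that $\theta(k_0-1)<1$, where $k_0$ is the minimum degree; this is automatic if a positive fraction of nodes are leaves. Then, apart from finitely many borderline parameter values, the mixing time is exponential with an explicit rate inside the hysteresis intervals of the discontinuous transitions, and polynomial everywhere else. Unbounded degrees behave differently. For Poissonian and exponential degrees we find the sharp threshold at which polynomial mixing ends. For power laws with finite mean, the mixing time is at least stretched exponential at every fixed $\lambda>1$.

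## 1. Introduction

Random graphs with prescribed degrees are the standard null models of network science. They have almost no triangles, whereas observed networks have many. The least biased remedy is to give each triangle a weight $\lambda>1$. If the degrees are left free, this produces the dense condensates of the Strauss model [1]. Aguirre López and Coolen [2] fixed all degrees to a common value and found, through non-rigorous calculations and simulations, that the graphs instead shatter into disconnected cliques. They saw their edge swap sampler slow down near this transition, and they proposed arbitrary degree distributions as the next problem.

Simulations with heterogeneous degrees have been read in different ways. Foster et al. [3] observed multiple jumps with strong hysteresis, and interpreted them as first order transitions. The sequel [4] to [2] describes cliques appearing in descending order of degree, but does not regard the transitions as conventional phase transitions. It also predicts an effective breaking of ergodicity throughout the shattered phase. Two questions therefore decide whether these ensembles are usable: when can the clustering be tuned continuously, and when can the sampler be trusted?

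Few exact results are available. The 2-regular ensemble was solved in [5]. Van der Hoorn, Lippner and Mossel [6] proved that in regular graphs with extensively many triangles, almost all triangles typically lie in cliques. At $\lambda=1$ rapid mixing of edge swaps is well established [7, 8], and a recent preprint covers all degree sequences [9]. For $\lambda>1$ the closest work is that of Cooper, Dyer and Greenhill [10]. They prove rapid mixing of a restricted swap chain with a truncated triangle weight, for $\lambda$ up to $(\log N)^a$ with $a<1$, and they point to cliques as possible bottlenecks.

Here we answer the first question for all bounded degree distributions. We answer the second, up to borderline values, for bounded distributions with leaves when $\lambda$ is a power of $N$, and for Poissonian, exponential and power law distributions. If ergodicity breaking means superpolynomial worst-case mixing, then it occurs whenever the distribution has unbounded support and $\lambda$ is at least a positive power of $N$. For bounded non-increasing distributions it occurs at no power of $N$.

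The method is to mark triangles at random, as in the Edwards–Sokal coupling [11]. We show that large clusters of triangles cannot trap the chain, using an identity of Chase [12]. The unmarked edges are controlled by the matching chain of Jerrum and Sinclair [13]. For bounded degrees this leaves a finite-dimensional free energy, which is concave once one coordinate is fixed.

Section 2 gives the definitions and the three theorems. Section 3 evaluates the partition function and section 4 the mixing time. Section 5 applies the results to specific degree distributions, and section 6 discusses what remains open. The more technical proofs are in two appendices.

## 2. Definitions and main results

Let $d_1,\dots,d_N\ge1$ be degrees for which the set $\Omega$ of simple graphs with these degrees is non-empty. Write $\Delta=\max_i d_i$, and let $N_k$ be the number of nodes of degree $k$. Throughout, $N_k/N\to p_k$ for a probability distribution $p$, and $N^{-1}\sum_i d_i\to\sum_k kp_k<\infty$. Put $k_0=\min\{k:p_k>0\}$. We call the degrees *bounded* if $\Delta\le q$ for a constant $q$, and $N_k=0$ whenever $p_k=0$.

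If $G\in\Omega$ has adjacency matrix $\mathbf A$ and $t(G)$ triangles, its probability is

$$\pi(G)=Z^{-1}e^{\alpha\,\mathrm{Tr}(\mathbf A^3)}=Z^{-1}\lambda^{t(G)},\qquad \lambda=e^{6\alpha}\ge1. \tag{1}$$

A *clique of degree* $k\ge2$ is a connected component isomorphic to $K_{k+1}$. For $p_k>0$, let $u_k(G)$ be the fraction of the nodes of degree $k$ that lie in cliques. A *cluster* is a connected component of the union of all triangles. An edge is *free* if it lies in no triangle.

A *swap* replaces edges $xy,x'y'$ by $xx',yy'$, provided the graph stays simple. We consider any Markov chain that is reversible for $\pi$, holds with probability at least $1/2$, moves only by swaps, and makes each swap $G\to G'$ with probability at least $N^{-O(1)}\min\{1,\pi(G')/\pi(G)\}$. This includes the lazy versions of the Metropolis chain and of the chain [14] used in [2, 4]. Let $\tau$ be its worst-case mixing time at total variation distance $1/4$.

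For $k\ge2$ with $p_k>0$, set

$$M_k=\sum_{j\le k}jp_j,\qquad r_k=\frac{kp_k}{M_k},\qquad r_k^*=\frac{2k}{(k+1-\sqrt{k-1})^2}. \tag{2}$$

When $\lambda=cN^{3/(k+1)}$ for such a $k$, we say that we are in *window* $k$, and define

$$\zeta=\frac{c^{\binom{k+1}3}(k!\,p_k)^k}{M_k^{\binom{k+1}2}},\qquad R(u)=\frac{u\,(1-r_ku)^{\binom{k+1}2}}{(1-u)^{k+1}},\qquad \Phi(u)=\frac{p_k}{k+1}\int_0^u\log\frac{\zeta}{R(v)}\,dv. \tag{3}$$

**Theorem 1 (equation of state).** *Let the degrees be bounded, and let $\lambda=cN^\theta$ with fixed $c,\theta>0$.*

*(a) With probability tending to one, only $o(N)$ triangles lie outside cliques. In probability, $u_k\to0$ if $\theta<3/(k+1)$ and $u_k\to1$ if $\theta>3/(k+1)$.*

*(b) In window $k$, the variable $u_k$ obeys a large deviation principle on $[0,1]$ with speed $N$ and rate function $\max\Phi-\Phi$.*

*(c) If $r_k\le r_k^*$, the maximiser of $\Phi$ is unique and moves continuously from 0 to 1 as $c$ increases. If $r_k>r_k^*$, it is unique except at one value of $c$, where it jumps.*

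**Theorem 2 (bounded degrees).** *Assume in addition that $\theta(k_0-1)<1$.*

*(a) Outside the windows, $\tau\le N^{O(1)}$. The same holds in a window if $R(u)=\zeta$ has only one root in $(0,1)$ and this root is simple.*

*(b) If, in a window, $R(u)=\zeta$ has three roots $u_-<u_0<u_+$ in $(0,1)$, then*

$$\lim_{N\to\infty}N^{-1}\log\tau=\min\{\Phi(u_-),\Phi(u_+)\}-\Phi(u_0)>0 .$$

*(c) For all such $c$ and $\theta$, a direct algorithm samples $\pi$ in expected polynomial time, with total variation error $o(1)$.*

Case (b) occurs on a non-empty interval of values of $c$, the *hysteresis interval*, exactly when $r_k>r_k^*$. At most two values of $c$ per window are covered by neither (a) nor (b).

**Theorem 3 (unbounded degrees).** *Fix $\varepsilon>0$ and let $\lambda=\lambda(N)\ge1$.*

*(a) Suppose $\Delta\to\infty$, $\Delta=N^{o(1)}$ and $\sum_i d_i^2=O(N)$. If $\lambda^\Delta\le N^{1-\varepsilon}$, then $\tau\le N^{O(1)}$.*

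*(b) Let $d=d(N)\to\infty$ satisfy $N_d\ge2(d+1)$. If $\lambda^d\ge(Nd^2)^{1+\varepsilon}$, then $\log\tau\ge c_\varepsilon d^2\log\lambda$ for large $N$, where $c_\varepsilon>0$.*

Constants, including the exponents in $N^{O(1)}$, may depend on all fixed parameters.

## 3. Evaluation of the partition function

### 3.1. Marked triangles

A *marking* $S$ is a set of triangles on the $N$ nodes whose union $\bar S$ has degree at most $d_i$ at each node $i$. Let $g_i$ be the number of remaining stubs at $i$, and put $h=\sum_i g_i$. Let $\Omega_S$ be the set of graphs in $\Omega$ that contain $\bar S$. With $z=\lambda-1$, the binomial theorem gives

$$\lambda^{t(G)}=\sum_{S:\,G\in\Omega_S}z^{|S|}. \tag{4}$$

Let $P_S$ be the probability that a uniform pairing of the stubs completes $\bar S$ to a simple graph. Then

$$|\Omega_S|=P_S\,\frac{(h-1)!!}{\prod_i g_i!}. \tag{5}$$

McKay's formula [15] states that if $\Delta^4=o(h)$, then $P_S=\exp(-\xi-\xi^2-\xi'+o(1))$, where $\xi=\sum_i g_i(g_i-1)/(2h)$ and $\xi'=\sum_{ij\in\bar S}g_ig_j/h$. In particular, $P_S$ is bounded below if the degrees are bounded and $h\to\infty$.

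For the rest of this section we make the assumptions of Theorem 1.

### 3.2. Only cliques and single nodes compete

For an edge $e$ of $\bar S$, let $t_e$ be the number of triangles of $S$ containing it. Following [6], order the nodes at random, and call $e$ *closing* if the third node of one of these triangles precedes both ends of $e$. The expected number of closing edges is

$$b(S)=\sum_e\frac{t_e}{t_e+2}.$$

The ends of a closing edge are joined by a path of non-closing edges, by induction on the position of its earlier end. Hence $b(S)$ is at most the cycle rank of $\bar S$. Define the non-decreasing function

$$\varphi(k)=\binom k2\Big(\frac\theta3-\frac1{k+1}\Big)_+ .$$

A *full clique* of $S$ is a set of $k+1\ge3$ nodes of degree $k$, all of whose triples belong to $S$.

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(q,\theta)>0$ with the following property. If $m$ nodes of $\bar S$ lie outside full cliques, then*

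$$\theta|S|-b(S)\le\sum_{i\in\bar S}\varphi(d_i)-\varepsilon_0m. \tag{6}$$

*Proof.* Put $\psi(s)=s\,[\theta/3-1/(s+2)]$. The left side of (6) equals $\frac12\sum_i\sum_{e\ni i}\psi(t_e)$, and $\varphi(k)=\frac k2\psi(k-1)_+$. For $1\le s\le k-1$ we have $\psi(s)\le\psi(k-1)_+$, strictly unless $s=k-1$.

So node $i$ contributes at most $\varphi(d_i)$. It contributes a fixed amount less unless $t_e=d_i-1$ for all its edges, in which case we call it tight. A tight node whose neighbours are all tight forms a full clique with them. Each of the $m$ nodes is therefore within distance one of a node that is not tight. ∎

Decompose a marking into connected components, counting each uncovered node as a component called a *monomer*. The *type* $\gamma$ of a component is its isomorphism class, retaining the marked triangles and the prescribed degrees. Let $t_\gamma$, $h_\gamma$ and $\beta_\gamma$ be its number of marked triangles, number of stubs and cycle rank. Let the vector $v_\gamma$ list its numbers of nodes of each degree. Its *cost* is

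$$\sigma_\gamma=\sum_{i\in\gamma}\varphi(d_i)-\theta t_\gamma+\beta_\gamma .$$

By Lemma 4 and direct evaluation, $\sigma_\gamma\ge0$. The types of zero cost are exactly:

- monomers of degree $k$, when $k=1$ or $\theta\le3/(k+1)$;
- full cliques of degree $k$, when $\theta\ge3/(k+1)$.

Fix $K>q+1$ and allow only types with at most $K$ nodes. A *state* is a vector $\mathbf n=(n_\gamma)$ of type counts with $\sum_\gamma n_\gamma v_\gamma=(N_k)_k$. Let $1/a_\gamma$ be the number of automorphisms of $\gamma$ times $\prod_{i\in\gamma}g_i!$. By (5), the sum of $z^{|S|}|\Omega_S|$ over the markings of a state equals their common value $P_S$ times

$$w(\mathbf n)=(h-1)!!\,\prod_kN_k!\,\prod_\gamma\frac{(a_\gamma z^{t_\gamma})^{n_\gamma}}{n_\gamma!}. \tag{7}$$

Write $z=c_NN^\theta$, so that $c_N\to c$, and note that $h_\gamma/2-1=\sum_{i\in\gamma}(d_i/2-1)-\beta_\gamma$. Stirling's formula gives $\log w(\mathbf n)=A_N+N\Psi_N(\mathbf n/N)+O(\log N)$, where $A_N$ does not depend on the state and

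$$\Psi_N(\mathbf x)=\frac\eta2(\log\eta-1)+\sum_\gamma x_\gamma\Big[1+\log\frac{a_\gamma c_N^{t_\gamma}}{x_\gamma}-\sigma_\gamma\log N\Big],\qquad \eta=\sum_\gamma h_\gamma x_\gamma. \tag{8}$$

Let $\Psi^0$ be (8) with the costs omitted and $c_N$ replaced by $c$. It is bounded and uniformly continuous.

Outside the windows, the zero cost types allow only one limiting vector $\mathbf x$. In window $k$ they allow a segment. On it, cliques of degree $k$ have density $p_ku/(k+1)$, monomers of degree $k$ have density $p_k(1-u)$, and $\eta=M_k(1-r_ku)$. Here $a_\gamma$ is $1/(k+1)!$ for the clique and $1/k!$ for the monomer. Differentiating in $u$ shows that on this segment $\Psi^0$ equals $\Phi(u)$ plus a constant.

### 3.3. Proof of Theorem 1

*Upper bound.* Fix the number of cliques of each degree in $G$. Let $\mathbf n$ be the state with these full cliques and with all other nodes monomers, and let $h$ be its number of stubs. Let $S$ be the set of triangles of $G$ outside cliques. Suppose $\bar S$ has $m$ nodes and $\ell$ edges, so that $m\le\ell\le qm$. Fix also its number of nodes of each degree, and its number of edges with each value of $t_e$. There are $N^{O(1)}$ choices of these data, and they determine $|S|$ and $b=b(S)$.

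At least $m!/(\ell+1)$ orderings of the nodes of $\bar S$ have $b-1$ or more closing edges. Encode such an ordering by listing the nodes, and then, node by node, their later neighbours. The far end of a closing edge is one of at most $q^2$ known nodes. The number of possible $S$ is therefore at most $N^{O(1)}(CN/m)^mN^{\ell-b}$.

Now apply (5) with $P_S\le1$, and use $(h-2\ell-1)!!\le(h-1)!!/\ell!$. Since $(\lambda/z)^{O(N)}=e^{o(N)}$, the graphs with the given data have total weight at most

$$e^{o(N)}\,w(\mathbf n)\,(CN/m)^{Cm}\,N^{\theta|S|-b}.$$

By (6), the last factor at most cancels the costs of the $m$ monomers covered by $S$, and leaves a factor $N^{-\varepsilon_0m}$. Moreover $(CN/m)^{Cm}N^{-\varepsilon_0m/2}\le e^{o(N)}$ uniformly in $m$. The logarithm of the weight is thus at most

$$A_N+N\Psi^0(\mathbf n/N)-\varepsilon_1m'\log N+o(N) \tag{9}$$

for some $\varepsilon_1>0$. Here $m'$ counts the nodes that lie in $\bar S$, or in a monomer or clique of positive cost.

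*Lower bound.* Take any state consisting of zero cost types, and break up $O(\sqrt N)$ cliques so that there are at least $\sqrt N$ monomers of each degree present. A random pairing of the stubs is simple and triangle-free with probability bounded below [16]. These graphs have total weight at least $\exp(A_N+N\Psi^0+o(N))$.

Comparison with (9) shows that graphs with extensive $m'$ have superexponentially small probability. This proves (a). The two bounds agree on the zero cost segment, which proves (b).

*Order of the transition.* Put $B=\binom k2$ and $r=r_k$. On $(0,1)$, both $R'$ and $-\Phi''$ have the sign of

$$1-[(B+k+1)r-k]\,u+Br\,u^2 .$$

This quadratic is non-negative for all $u>0$ if $(B+k+1)r-k\le2\sqrt{Br}$. Solving for $r$, the condition is $r\le r_k^*$, and the quadratic is strictly positive if $r<r_k^*$. For $r\le r_k^*$ the function $\Phi$ is therefore strictly concave, so its maximiser is unique and continuous in $c$.

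If $r>r_k^*$, then $k\ge3$ because $r_2^*=1$. Also $Br>1$ because $r_k^*\ge2/k$. The quadratic is negative at $u=(Br)^{-1/2}<1$. Hence $\Phi$ is strictly convex on one interval, whose interior contains no maximiser, and strictly concave on either side.

Finally, $c$ enters $\Phi$ only through a positive multiple of $u\log c$. So the maximiser moves monotonically from 0 to 1, and it crosses the convex interval at exactly one value of $c$. ∎

## 4. Evaluation of the mixing time

### 4.1. Reduction to markings

We write $X\preceq Y$ for $X\le N^{O(1)}Y$. For $f:\Omega\to\mathbb R$, put

$$\|f\|^2=\sum_G\lambda^{t(G)}f(G)^2,\qquad \mathcal E(f)=\sum_{\text{swaps }G\to G'}\lambda^{t(G)}[f(G)-f(G')]^2 .$$

Our lower bounds use the bottleneck inequality [17]. If $0<\pi(A)\le1/2$ and $P$ is the transition matrix, then

$$\tau\ge\frac{\pi(A)}{4\sum_{G\in A,\,G'\notin A}\pi(G)P(G,G')}. \tag{10}$$

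For the upper bounds we assume $\Delta=N^{o(1)}$ and $\lambda^\Delta\le N^{O(1)}$, as holds in Theorems 2 and 3(a). Every swap then has probability at least $N^{-O(1)}$. By the spectral gap bound [17], if $\min_{a\in\mathbb R}\|f-a\|^2\preceq\Gamma\,\mathcal E(f)$ for all $f$, with $\Gamma\ge1$, then $\tau\preceq\Gamma$.

A *move* on $A\subseteq\Omega$ is a family of probability distributions $Q(G,\cdot)$, $G\in A$, which change only a bounded number of edges. Its *load* is

$$\max_{G'}\sum_{G\in A}\lambda^{t(G)-t(G')}Q(G,G').$$

Loads are subadditive over disjoint sets $A$, and submultiplicative under composition. A move on $A$ with load $\kappa$ implies $\pi(A)\le\kappa$, which is the usual switching argument. The first lemma says that $A$ then cannot trap the chain either.

**Lemma 5.** *If $\Omega\setminus\mathcal C$ has a move of load at most $1/4$, then $\|f\|^2\preceq\|f1_{\mathcal C}\|^2+\mathcal E(f)$.*

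For a marking $S$ with $\Omega_S$ non-empty, let $f_S$ be the uniform average of $f$ over $\Omega_S$. Put

$$W_S=z^{|S|}|\Omega_S|,\qquad V_S=z^{|S|}\sum_{G\in\Omega_S}[f(G)-f_S]^2 .$$

**Lemma 6.** *For fixed $\delta>0$ we have $\sum_{S:\,h\ge\delta N}V_S\preceq\mathcal E(f)$.*

Both lemmas are proved in Appendix A. Let $\mathcal C$ be as in Lemma 5. Let $\mathcal S$ be a family of markings with $h\ge\delta N$ that includes every marking of every graph in $\mathcal C$. The two lemmas and (4) give, for any constant $a$,

$$\|f-a\|^2\preceq\mathcal E(f)+\sum_{S\in\mathcal S}W_S(f_S-a)^2. \tag{11}$$

Moreover, if $S\subset S'$ and $|\Omega_S|\preceq|\Omega_{S'}|$, Jensen's inequality gives

$$W_S(f_S-f_{S'})^2\preceq V_S. \tag{12}$$

### 4.2. Bounded degrees: proof of Theorem 2

The main combinatorial input is the following result, proved in Appendix B.

**Proposition 7.** *Make the assumptions of Theorem 2, and put $\delta=p_{k_0}/4$. Let $\mathcal C$ be the set of graphs with at least $\delta N$ free edges and no cluster of more than $K$ nodes. For a sufficiently large constant $K$, the set $\Omega\setminus\mathcal C$ has a move of load $o(1)$.*

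Let $\mathcal S$ consist of the markings with $h\ge2\delta N$ whose components have at most $K$ nodes. We call their states *admissible*. There are $N^{O(1)}$ of them.

*Reduction to states.* Let $\bar f$ be the average of $f$ over degree-preserving relabellings of the nodes. Each relabelling is a product of fewer than $N$ degree-preserving transpositions, and a transposition changes a bounded number of edges. The triangle inequality and (A.1) give $\|f-\bar f\|^2\preceq\mathcal E(f)$. Convexity gives $\mathcal E(\bar f)\le\mathcal E(f)$. We may therefore take $f$ invariant, so that $f_S=f_{\mathbf n}$ depends only on the state.

Call two admissible states neighbours if one arises from the other by assembling monomers into one component. Their weights differ by a polynomial factor. By (5), (12) and Lemma 6, neighbours satisfy

$$w(\mathbf n)(f_{\mathbf n}-f_{\mathbf n'})^2\preceq\mathcal E(f).$$

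Suppose each admissible $\mathbf n$ is joined to one fixed state $\mathbf n^*$ by a path of neighbours on which $w\ge w(\mathbf n)/\Gamma$. We may take the paths simple, and hence of polynomial length. Then (11), with $a=f_{\mathbf n^*}$, gives $\tau\preceq\Gamma$.

It suffices to find continuous paths in the polytope $\{\mathbf x\ge0:\sum_\gamma x_\gamma v_\gamma=(N_k/N)_k\}$ that keep $\eta\ge2\delta$. Indeed, sample such a path finely, round down the non-monomer coordinates of $N\mathbf x$, and fill up with monomers. Join consecutive states through the minimum of their non-monomer coordinates. These operations can only increase $\eta$, and they change $N\Psi_N$ by $O(\log N)$.

*The free energy landscape.* Let $\Sigma_N$ be the sum over $\gamma$ in (8). It is strictly concave. For $s\in\mathbb R$, let $\mathbf x(s)$ maximise $\Sigma_N+s\eta$ on the polytope, and let $\eta(s)$ be its value of $\eta$. The maximiser has positive coordinates, so Lagrange multipliers $\mu=\mu(s)$ give

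$$x_\gamma(s)=a_\gamma c_N^{t_\gamma}N^{-\sigma_\gamma}e^{sh_\gamma+\mu\cdot v_\gamma}. \tag{13}$$

The function $\eta(s)$ is smooth and non-decreasing, and takes every value in the interior of the range of $\eta$. The point $\mathbf x(s)$ maximises $\Psi_N$ on its slice of constant $\eta$, and

$$\frac{d}{ds}\Psi_N(\mathbf x(s))=\eta'(s)D_N(s),\qquad D_N(s)=\tfrac12\log\eta(s)-s .$$

From a given state we first move by $O(1/N)$ into the relative interior of the polytope. We then follow the straight segment to the point $\mathbf x(s)$ with the same $\eta$. On this segment $\Psi_N$ does not decrease, by concavity. Finally we follow the curve $\mathbf x(s)$ to its highest point with $\eta\ge2\delta$. It remains to find the sign changes of $D_N$.

Where $2\delta\le\eta(s)\le q$, the function $D_N$ is positive to the left and negative to the right of a fixed compact interval. On that interval $\mu$ is bounded, for the following reason. Each degree $j$ has a zero cost type made only of nodes of degree $j$, so $x_\gamma\le1$ bounds $\mu_j$ above. By (13), types of positive cost then have $x_\gamma=O(N^{-\sigma_\gamma})$. Since $p_j>0$, the constraints now bound $\mu_j$ below.

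The equations for $\mu$ thus converge, with their derivatives, to equations involving only the zero cost types. These decouple by degree and have an invertible Jacobian. By the implicit function theorem, $D_N$ converges in $C^1$ on the interval. The hypothesis $\theta(k_0-1)<1$ makes the monomer the only zero cost type of degree $k_0$, so in the limit $\eta\ge4\delta$.

Outside the windows the limit of $\eta(s)$ is constant, and the limit of $D_N$ has one simple zero. In window $k$, eliminating $\mu_k$ from (13) gives

$$\frac{u}{(1-u)^{k+1}}=c^{\binom{k+1}3}(k!\,p_k)^k\,e^{-k(k+1)s},\qquad \lim_{N\to\infty} D_N(s)=\frac{1}{k(k+1)}\log\frac{R(u)}\zeta .$$

Here $du/ds<0$, and $\Psi_N(\mathbf x(s))=\Phi(u)+\text{constant}+o(1)$.

In case (a), $D_N$ therefore changes sign exactly once for large $N$. So $\Psi_N$ does not decrease along our paths, and $\tau\le N^{O(1)}$.

In case (b) the three roots are simple, because $R'$ has at most two zeros. Along the curve, $\Psi_N$ has two local maxima with one minimum between them. The largest drop on the way to the higher maximum is

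$$\min\{\Phi(u_-),\Phi(u_+)\}-\Phi(u_0)+o(1).$$

This is the upper bound in (b).

*The lower bound in (b).* A swap changes $u_k$ by $O(1/N)$. Apply (10) to the less probable of $\{u_k<u_0\}$ and its complement. By Theorem 1(b), the numerator is at least $\exp\{N[\min_\pm\Phi(u_\pm)-\max\Phi]+o(N)\}$. The denominator is at most $\exp\{N[\Phi(u_0)-\max\Phi]+o(N)\}$.

*The sampler in (c).* Draw an admissible state with probability proportional to (7), and then a uniform marking of that state. Pair the stubs uniformly, and restart if the graph is not simple. The acceptance probability is bounded below.

An accepted pair $(G,S)$ has probability proportional to $z^{|S|}$. By (4), the weight of $G$ is at most $\lambda^{t(G)}$, with equality on $\mathcal C$. Proposition 7 gives $\pi(\mathcal C)\to1$. ∎

### 4.3. Unbounded degrees: proof of Theorem 3(a)

The hypotheses imply $\lambda=N^{o(1)}$. Call an edge *light* if it has an end of degree $k_0$. There are $\Theta(N)$ light edges, and each lies in fewer than $k_0$ triangles.

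Put $L=\lceil2/\varepsilon\rceil$ and $K=2L+1$. Let $\mathcal C$ be the set of graphs with at most $N^{1/4}$ triangles and no cluster of more than $K$ nodes.

*A move on $\Omega\setminus\mathcal C$.* Suppose a cluster has more than $K$ nodes. Choose $L$ of its triangles in turn, each after the first meeting the previous ones and adding a new node. Their union has cycle rank at least $L$. Take $L$ of its edges outside a spanning tree, and swap them with uniformly random light edges at distance at least three from the union and from each other.

The tree survives, so a given result has at most $N\Delta^{O(L)}$ origins. The load is at most

$$N\Delta^{O(L)}\big(C\lambda^{\Delta+k_0}/N\big)^L=o(1).$$

Otherwise all clusters are small and $t(G)>N^{1/4}$. Swap a random non-free edge with a random distant light edge. There are at least of order $N^{5/4}$ choices. The ends of the first edge keep a common neighbour, so a result has at most $N\Delta^{O(1)}$ origins. The load is at most $N^{-1/4+o(1)}$.

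*The marked triangles.* Call a connected non-empty marking on at most $K$ labelled nodes a *polymer*. For $j=1,2$, let $\mathcal S_j$ be the set of unions of at most $jN^{1/4}$ node-disjoint polymers. Inequality (11) holds with $\mathcal S=\mathcal S_1$. For a polymer $\gamma$ with $e_\gamma$ edges, put

$$y_\gamma=z^{t_\gamma}\Big(\sum_id_i\Big)^{-e_\gamma}\prod_{i\in\gamma}\frac{d_i!}{g_i!}.$$

Let $y(S)$ be the product of $y_\gamma$ over the polymers of $S$. By (5) and McKay's formula, $W_S$ is within constant factors of $|\Omega|\,y(S)$ on $\mathcal S_2$.

A polymer has at least as many edges as nodes. Hence $\sum_{\gamma\ni i}y_\gamma\le N^{-1+o(1)}$ for every node $i$. This has two consequences.

First, the markings with $n$ polymers have total weight at most $N^{o(1)}/n$ times that of the markings with $n-1$. So the totals $Y_j=\sum_{S\in\mathcal S_j}y(S)$ satisfy $Y_2\le2Y_1$.

Second, a marking drawn from $y/Y_1$ covers any given node with probability at most $N^{-1+o(1)}$. It is thus node-disjoint from any two given members of $\mathcal S_1$ with probability at least $1/2$. Using it as an intermediate point gives

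$$\min_a\sum_{S\in\mathcal S_1}y(S)(f_S-a)^2\le\frac{C}{Y_1}\sum_{\substack{S,S'\in\mathcal S_1\\ \text{node-disjoint}}}y(S)y(S')(f_S-f_{S'})^2. \tag{14}$$

Number all $N^{O(1)}$ polymers. Given node-disjoint $S,S'$, form $(S_j,S_j')$ by exchanging between them all their polymers with index at most $j$. Both results lie in $\mathcal S_2$. For fixed $j$ this map is injective and preserves $y(S)y(S')$. The sequence $S_j$ leads from $S$ to $S'$, changing at most one polymer at each step.

By Cauchy–Schwarz, the right side of (14) is at most

$$N^{O(1)}\frac{Y_2}{Y_1}\sum_{S,\,S\cup\gamma\,\in\,\mathcal S_2}y(S)(f_S-f_{S\cup\gamma})^2,$$

where $\gamma$ runs over polymers node-disjoint from $S$. By (12) and Lemma 6, $|\Omega|$ times this quantity is $\preceq\mathcal E(f)$. Inequality (11) completes the proof. ∎

### 4.4. Unbounded degrees: proof of Theorem 3(b)

Fix a set $U$ of $d+1$ nodes of degree $d$. Let $A_j$ be the set of graphs in which exactly $j$ pairs in $U$ are non-adjacent. In such a graph exactly $2j$ edges leave $U$. Each of them lies in fewer than $2j$ triangles, since every such triangle uses a second edge leaving $U$.

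Let $G\in A_j$ with $j\ge1$. Choose a non-adjacent pair $x,y\in U$, and neighbours $x',y'\notin U$ of $x$ and $y$ respectively. Choose a light edge $vv'$ that avoids $U$ and the closed neighbourhoods of $x'$ and $y'$.

Convergence of the mean degree implies that $\Delta=o(N)$, and that any $o(N)$ nodes meet only $o(N)$ edges. So there are $\Theta(N)$ choices of $vv'$.

Replace $xx',yy',vv'$ by $xy,x'v,y'v'$. The result lies in $A_{j-1}$; in particular, $A_0$ is non-empty. The edge $xy$ creates at least $d-j$ triangles, and fewer than $4j+k_0$ are destroyed. A given result has $O(d^2N^2)$ origins. Therefore

$$\pi(A_j)\le CNd^2\,\lambda^{-(d-5j-k_0)}\,\pi(A_{j-1}).$$

Put $\varepsilon'=\varepsilon/[8(1+\varepsilon)]$ and $J=\lfloor\varepsilon'd\rfloor$. For $j\le J$ and large $N$, the factor on the right is at most $\lambda^{-\varepsilon'd}$.

Let $A=\bigcup_{j\le J}A_j$. Choose another set $U'$ of $d+1$ nodes of degree $d$ that shares $\lfloor d/2\rfloor$ nodes with $U$. The corresponding event for $U'$ has the same probability as $A$. It forces of order $d^2$ edges to leave $U$, so it is disjoint from $A$. Hence $\pi(A)\le1/2$.

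A swap can leave $A$ only from $A_{J-1}\cup A_J$. Inequality (10) gives $\tau\ge\frac18\lambda^{\varepsilon'd(J-1)}$. ∎

## 5. Applications

### 5.1. Regular graphs as a test

For $q$-regular graphs $r_q=1$, and the clustering coefficient is $u_q+o(1)$. With $B=\binom q2$, the stationarity condition $R(u)=\zeta$ reads

$$u(1-u)^{B-1}=\zeta .$$

For $q=2$ this gives $u=\min\{1,c/2\}$, the continuous transition found in [5].

For $q\ge3$, the Poisson approximation of [2] predicts that cliques contribute exactly $\zeta$ to the clustering coefficient. This is the small-$u$ limit of the exact equation. By Theorem 1 the growth ends in a jump to $u=1$. Setting $\Phi(u)=\Phi(1)$ shows that the jump starts at the root $u<1$ of $u=e^{-B(1-u)}$. For $q=3$ this root is about $0.06$.

### 5.2. Bounded heterogeneous degrees

The first thresholds are $r_3^*\approx0.897$, $r_4^*\approx0.749$ and $r_5^*=5/8$.

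**Corollary 8.** *Let the degrees be bounded, with $p_1\ge p_2\ge\dots\ge p_q$. Then every shattering transition is continuous in $c$, and $\tau\le N^{O(1)}$ at $\lambda=cN^\theta$ for all fixed $c,\theta>0$.*

*Proof.* We have $k_0=1$ and $r_k\le2/(k+1)<2/k\le r_k^*$. So $R'>0$ on $(0,1)$, and $R$ increases from 0 to $\infty$. Apply Theorems 1(c) and 2(a). ∎

This covers the uniform distribution on $\{1,\dots,5\}$ simulated in [4]. That paper also studies equal mixtures of degrees 3 and $q$. For $q=7$ and $q=9$ we have $r_q=0.7$ and $0.75$, against $r_q^*\approx0.45$ and $0.35$. The transition in window $q$ is then discontinuous, and Theorem 2(b) gives exponentially slow mixing in its hysteresis interval. The mixture with $q=5$ lies exactly at the threshold $r_5=r_5^*$.

The degree of the polynomial in Theorem 2(a) must grow with $\theta$. Suppose $p_q>0$, and let $A$ be the event that $q+1$ given nodes of degree $q$ form a clique. From any graph in $A$ there are $O(N)$ swaps that leave $A$. Each loses at least $q-1$ triangles, so by reversibility it has probability at most $\lambda^{1-q}$. By (10), $\tau$ is at least of order $\lambda^{q-1}/N$. Simulations can therefore look frozen even where mixing is polynomial.

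### 5.3. Poissonian, exponential and power law degrees

Draw the degrees independently from $p$, restricted to $k\ge1$, and condition on $\Omega$ being non-empty. The following statements hold with probability tending to one over the degrees.

- *Poissonian degrees.* Here $\Delta\sim\log N/\log\log N$, and Theorem 3(b) can be used with $d\sim\Delta$. At $\lambda=(\log N)^a$, mixing is polynomial for $0\le a<1$. For $a>1$, $\log\tau$ is at least of order $\log^2N/\log\log N$.

- *Exponential degrees*, $p_k\propto\rho^{-k}$ with $\rho>1$. Here $\Delta\sim\log N/\log\rho$, and again we can take $d\sim\Delta$. Mixing is polynomial for fixed $1\le\lambda<\rho$. For fixed $\lambda>\rho$, $\log\tau$ is at least of order $\log^2N$. The threshold $\alpha=\frac16\log\rho$ does not depend on $N$.

- *Power laws*, $p_k\propto k^{-\nu}$ with $\nu>2$. Take $d$ to be a small multiple of $N^{1/(\nu+1)}$. For every fixed $\lambda>1$, $\log\tau$ is at least of order $N^{2/(\nu+1)}$.

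Finally, let $p$ have unbounded support and let $\lambda\ge N^\theta$ with $\theta>0$. Letting $d\to\infty$ slowly in Theorem 3(b) shows that $\tau$ exceeds every polynomial.

## 6. Discussion

For bounded degrees, the order of each shattering transition is decided by the single number $r_k$. Forming a clique removes stubs from the connected part of the graph, which makes further cliques entropically cheaper. It also uses up nodes of degree $k$, which makes them more expensive. Nodes of lower degree dilute the first effect, and the transition is continuous when they are numerous enough.

When $\theta(k_0-1)<1$, this competition is also the only source of superpolynomial mixing, away from the borderline values. Even then the ensemble can be sampled efficiently by the direct algorithm. With unbounded degrees a single large clique traps the chain, and this can happen already at a fixed value of the Lagrange parameter.

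Several questions remain open. Theorem 2 does not cover $\theta(k_0-1)\ge1$, a range that includes the shattering window of regular graphs. Nor does it cover values of $c$ at which $R(u)=\zeta$ has a multiple root. We have not determined the polynomial exponents. For unbounded degrees our results concern worst-case initial graphs, and we have not derived the equation of state.

## Appendix A. Comparison inequalities

### A.1. Bounded changes, and proof of Lemma 5

For any constant $\ell$,

$$\sum_{|G\triangle G'|\le\ell}\lambda^{t(G)}[f(G)-f(G')]^2\preceq\mathcal E(f). \tag{A.1}$$

To see this, restrict $G$ and $G'$ to the at most $2\ell$ nodes that meet their symmetric difference. The two induced subgraphs have the same degrees. They are therefore connected by swaps [18], and a bounded number suffices. These are also swaps of the whole graph. The weight changes by a factor $\lambda^{O(\Delta)}$ along the path, and each swap is used by $N^{O(1)}$ pairs. Cauchy–Schwarz gives (A.1).

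For Lemma 5, average the inequality $f(G)^2\le2f(G')^2+2[f(G)-f(G')]^2$ over $Q(G,\cdot)$. Multiply by $\lambda^{t(G)}$ and sum over $G\notin\mathcal C$. The load bound and (A.1) give

$$\|f1_{\Omega\setminus\mathcal C}\|^2\le\tfrac12\|f\|^2+N^{O(1)}\mathcal E(f),$$

and the lemma follows. ∎

### A.2. Proof of Lemma 6

We use the following theorem of Jerrum and Sinclair [13]. Take any graph with a perfect matching. Call a matching near-perfect if it leaves exactly two vertices unmatched. There is a symmetric Markov chain on the perfect and near-perfect matchings whose steps add, delete or exchange one edge. Its inverse spectral gap is at most polynomial in the size of the graph and in the ratio of near-perfect to perfect matchings.

Given $S$, build an auxiliary graph by a variant of Tutte's construction. For each pair $ij\notin\bar S$, take two adjacent vertices $(i,j)$ and $(j,i)$. For each node $i$, take $g_i$ stub vertices, each adjacent to every $(i,j)$. A matching *selects* $ij$ if both $(i,j)$ and $(j,i)$ are matched to stubs. In this way each graph of $\Omega_S$ corresponds to exactly $\Pi=\prod_ig_i!$ perfect matchings.

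In a near-perfect matching, a stub not used by a selected pair is either unmatched, or matched to some $(i,j)$ with $(j,i)$ unmatched. By parity there are zero or two such stubs.

Suppose there are two, at nodes $x$ and $y$, possibly equal. Choose by a fixed rule a selected pair $x'y'$ at distance at least two from $x$ and $y$ in the union of $\bar S$ and the selected pairs. One exists because $h\ge\delta N$ and $\Delta=N^{o(1)}$. Replace it by $xx',yy'$.

This maps all perfect and near-perfect matchings into $\Omega_S$. A matching is determined by its unmatched vertices, its selected pairs and an assignment of stubs. So each graph has between $\Pi$ and $N^{O(1)}\Pi$ preimages. In particular, the ratio in the theorem is polynomial. Matchings that differ by one step have images that differ in a bounded number $\ell$ of edges.

Apply the spectral gap inequality to the pull-back of $f$, and cancel $\Pi$. This gives, uniformly in $S$,

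$$\sum_{G\in\Omega_S}[f(G)-f_S]^2\preceq\sum_{\substack{G,G'\in\Omega_S\\|G\triangle G'|\le\ell}}[f(G)-f(G')]^2 .$$

Multiply by $z^{|S|}$, sum over $S$, and use (4) and (A.1). ∎

## Appendix B. Proof of Proposition 7

### B.1. Graphs with few free edges

Let $F$ be the number of free edges. If $k_0=1$, then $F\ge N_1/2>\delta N$ for every graph, so assume $k_0\ge2$.

If $1\le F<2\delta N$, there are $\Theta(N)$ non-free edges with an end of degree $k_0$. Choose uniformly a pair consisting of such an edge $xy$ and a free edge $x'y'$ at distance at least three from it, and swap them. There are $\Theta(FN)$ choices. At most $k_0-1$ triangles are lost, both new edges are free, and $F$ increases by a bounded positive amount.

The nodes $x$ and $y$ keep a common neighbour. So the free edge $xx'$ determines the origin up to a bounded number of choices, and a given result has $O(F)$ origins. The load is $O(\lambda^{k_0-1}/N)$, a negative power of $N$.

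If $F=0$, first swap two distant edges. This creates free edges and has load $N^{O(1)}$. Follow it by a sufficiently large constant number of the preceding moves. The total load is $o(1)$.

### B.2. Rebuilding a set of nodes

From now on $F\ge\delta N$. We *rebuild* a bounded set $\mathcal U$ of nodes in three steps.

1. Delete all edges meeting $\mathcal U$. Suppose that this destroys $t_{\mathcal U}$ triangles, and that $\ell$ of the deleted edges have an *outer end*, meaning an end outside $\mathcal U$.
2. For each degree $k$ with $\varphi(k)>0$, form as many cliques as possible from the nodes of degree $k$ in $\mathcal U$, by a fixed rule. Let $\mathcal M$ be the set of remaining nodes of $\mathcal U$.
3. The number of loose stubs is even, and we write it as $2n=\ell+\sum_{i\in\mathcal M}d_i$. Choose uniformly a sequence of $n$ oriented free edges at distance at least four from $\mathcal U$ and from each other in $G$. Delete them, and attach their ends to the loose stubs in a fixed order.

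The result $G'$ is simple, and its only new triangles lie in the new cliques. Each choice in step 3 has probability $O(N^{-n})$.

Given $G'$, the origin and the choices are determined, up to a bounded number of possibilities, by the positions of the new cliques, of the nodes of $\mathcal M$, and of the outer ends. Each clique and each node of $\mathcal M$ has at most $N$ positions.

We now collect the contributions to the load. A node $i\in\mathcal M$ contributes $N^{1-d_i/2}$. A clique of degree $k$ contributes $N\lambda^{-\binom{k+1}3}$, which is of order $N^{(k+1)(1-k/2-\varphi(k))}$. At most $k$ nodes of any degree $k$ with $\varphi(k)>0$ lie in $\mathcal M$.

Put $C_0=\sum_{k\le q}k\varphi(k)$. There are boundedly many local shapes of the operation. For each, the load is at most a constant times

$$\Pr(\text{choosing }\mathcal U)\times\#\{\text{positions of the outer ends}\}\times N^{C_0-\ell/2+\theta t_{\mathcal U}+\sum_{i\in\mathcal U}(1-d_i/2-\varphi(d_i))}. \tag{B.1}$$

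Choose integers $K>\max\{q+4,(1+C_0)/\varepsilon_0\}$ and $L>6C_0/\theta$. Then choose $K'$ sufficiently large in terms of $K$ and $L$. Write $\kappa_i\le d_i$ for the degree of node $i$ in the union of the triangles of $G$.

### B.3. Clusters of intermediate size

Suppose some cluster $\gamma$ has more than $K$ and at most $K'$ nodes. Choose one by a fixed rule and rebuild its node set. The outer ends have at most $N^\ell$ positions, and $\ell\le\sum_{i\in\gamma}(d_i-\kappa_i)$. The total exponent of $N$ in (B.1) is thus at most

$$C_0+\theta t_\gamma+\sum_{i\in\gamma}\Big(1-\frac{\kappa_i}2-\varphi(d_i)\Big)=C_0+1-\sigma_\gamma\le C_0+1-\varepsilon_0K<0 .$$

We used $\beta_\gamma=1+\sum_i(\kappa_i/2-1)$ and Lemma 4.

### B.4. Large clusters

In the remaining case, some cluster has more than $K$ nodes, and every such cluster has more than $K'$. Let $X(G)$ be the number of nodes in clusters of more than $K$ nodes.

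*Many neighbourhoods are worth rebuilding.* For a node $v$ of such a cluster, let $U_v$ be its closed neighbourhood in the cluster. Put

$$\chi(v)=1-\theta t_{U_v}+\sum_{i\in U_v}\Big(\frac{\kappa_i}2-1+\varphi(d_i)\Big).$$

Each node $i$ belongs to $\kappa_i+1$ of the sets $U_v$, and

$$(\kappa_i+1)\varphi(d_i)\ge(\kappa_i+1)\varphi(\kappa_i)\ge\theta\binom{\kappa_i+1}3-\binom{\kappa_i}2 .$$

Summing over the cluster therefore gives

$$\sum_v\chi(v)\ge\theta\sum_v\Big[\binom{\kappa_v+1}3-t_{U_v}\Big].$$

By Chase's identity [12, Lemma 2], the last sum is the number of induced three-node paths plus the number of induced copies of $K_{1,3}$ in the cluster. Every node of a connected non-complete graph lies in an induced three-node path. So $\chi$ has average at least $\theta/3$.

Since $\chi$ is bounded in terms of $q$ and $\theta$, at least $c_1X(G)$ nodes have $\chi(v)\ge\theta/6$, where $c_1=c_1(q,\theta)>0$.

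Choose uniformly a sequence $v_1,\dots,v_L$ of such nodes at mutual distances at least $2K$. If $K'$ is large enough, there are at least $(c_1X(G)/2)^L$ sequences. Rebuild $\mathcal U=\bigcup_jU_{v_j}$. The new cliques have fewer than $K$ nodes, so $X(G')\le X(G)$.

*Locating the outer ends.* Consider one set $U=U_{v_j}$. Let $\ell_0$ free and $\ell_1$ non-free edges leave it. Every edge inside $U$ is non-free, so $\ell_0=\sum_{i\in U}(d_i-\kappa_i)$.

A non-free edge leaving $U$ shares a triangle with another such edge. Their outer ends are equal, or are joined by an edge that survives in $G'$. These $\ell_1$ outer ends thus form at most $\ell_1/2$ connected groups in $G'$.

One of these groups meets a cluster of $G'$ with more than $K$ nodes. Indeed, delete the triangles meeting $U$ from its cluster. There are at most $q^2$ outer ends of non-free edges. Every remaining piece contains one of them, and every node left in no triangle is one of them or lies in $U$. For large $K'$, some piece has more than $K$ nodes. That piece contains a connected union of triangles with more than $K$ nodes, which includes such an outer end and lies within distance $K+2$ of $v_j$. The other sets $U_{v_i}$ do not meet this union, so it survives.

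The outer ends at $U$ therefore have

$$O\big(X(G')\,N^{\ell_1/2-1+\ell_0}\big)$$

possible positions. In (B.1), the factors $X(G')$ are cancelled by the probability of choosing the sequence. The exponent of $N$ contributed by $U$ is

$$\frac{\ell_0}2-1+\theta t_U+\sum_{i\in U}\Big(1-\frac{d_i}2-\varphi(d_i)\Big)=-\chi(v_j).$$

The load is thus $O(N^{C_0-L\theta/6})=o(1)$.

The cases B.1, B.3 and B.4 cover $\Omega\setminus\mathcal C$. Adding their loads proves Proposition 7. ∎
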